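# The Limits of Reusing Matrix Factors in Infeasible-Interior-Point Methods of Wright–Zhang Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wright and Zhang obtained Q-order $I+2$ for monotone linear complementarity problems by reusing each factorization for $I$ extra steps. We ask what is possible when $I$ is unlimited and all centering parameters and step lengths are chosen freely in $[0,1]$, while their linear system and path-following conditions are kept. If a strictly complementary solution exists, $\log^*(1/\epsilon)+O(1)$ factorizations suffice to reach gap $\epsilon$, with a problem-dependent additive constant. This is optimal for the class on a $2\times2$ problem with an unbounded solution set. We also construct linear programs on which every method of the class needs $\Omega(n\log(1/\epsilon))$ factorizations from a standard starting point, for large $n$ and small $\epsilon\ge\exp(-n^{1/12})$.

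## 1 Introduction

The monotone linear complementarity problem (LCP) asks for $z=(x,y)$ such that

$$y=Mx+q,\qquad z\ge0,\qquad x^Ty=0,\tag{1}$$

where the $n\times n$ matrix $M$ satisfies $u^TMu\ge0$ for all $u$. Let $\mathcal S$ be the set of solutions, and $\mathcal S^c$ the set of solutions with $x+y>0$. With $e$ the vector of ones, we call a starting point $(\xi_xe,\xi_ye)>0$ *standard* if, for some $z^*\in\mathcal S$,

$$\xi_x\ge\|x^*\|_\infty,\qquad \xi_y\ge\max(\|y^*\|_\infty,\ \|q\|_\infty,\ \xi_x\|Me\|_\infty).$$

The method of Wright and Zhang [12] takes up to $I+1$ steps with each factorization. From a standard starting point, it reduces the gap by a factor $\epsilon$ within $O(n^2\log(1/\epsilon))$ factorizations. If $\mathcal S^c\neq\emptyset$ and $\mathcal S$ is bounded, the gap converges with Q-order $I+2$.

It is natural to let $I$ grow without bound. For a smooth system of equations, one Jacobian evaluated near a nonsingular root is enough for convergence. One might therefore expect finitely many factorizations to suffice, and hope for a global count of order $\sqrt n\log(1/\epsilon)$. Both expectations fail, however the parameters are chosen. For the class of methods defined in Section 2, we prove the following.

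* **Local lower bound (Theorem 3.2).** On a $2\times2$ problem with $\mathcal S^c\ne\emptyset$ and $\mathcal S$ unbounded, $m$ steps with one factorization cannot take the gap $\mu$ below $\frac14\mu(1+C/(m\mu))^{-m}$. The gain saturates at $e^{-C/\mu}$, so $\log^*(1/\epsilon)-O(1)$ factorizations are necessary.
* **Matching algorithm (Theorem 3.4).** Whenever $\mathcal S^c\neq\emptyset$, one method of the class needs only $\log^*(1/\epsilon)+O(1)$ factorizations and $O(\log(1/\epsilon))$ back solves. The constants depend on the problem and the starting point.
* **Global lower bound (Theorem 5.1).** For large $n$ and small $\epsilon\ge\exp(-n^{1/12})$, there is a linear program that satisfies all the assumptions of [12] and requires $\Omega(n\log(1/\epsilon))$ factorizations.

The lower bounds have a common cause. Every step of length $\alpha$ multiplies the residual by $1-\alpha$, so on a problem with little or no interior, a method cannot stop to recenter.

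Section 3 contains the local results. Section 4 constructs the linear programs, and Section 5 proves the global bound. Earlier work is discussed in Section 6.

We write $\log^*t$ for the number of times $\ln$ must be applied to $t$ to obtain a value at most $1$. Iteration numbers appear as superscripts on vectors and subscripts on scalars.

## 2 The Algorithms

For $z>0$ put

$$\mu=x^Ty/n,\qquad r=y-Mx-q,\qquad g_j=x_jy_j,\qquad X=\mathrm{diag}(x),\qquad Y=\mathrm{diag}(y).$$

Iteration $k$ of a *run* factors the matrix below at $z^k$ and then takes any number of steps, possibly infinitely many. A step from the current point $z$ chooses $\sigma,\alpha\in[0,1]$, solves

$$\begin{bmatrix}M&-I\\Y^k&X^k\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}r\\ \sigma\mu e-XYe\end{bmatrix},\tag{2}$$

and moves to $z+\alpha(u,v)$. The last point of the iteration is $z^{k+1}$.

The polygon traced by the steps is the *path*. On it $r=\nu r^0$, where $\nu$ is the product of the factors $1-\alpha$ used so far. If $r^0=0$, we set $\nu=0$ throughout.

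Given $\gamma,\beta\in(0,1)$, a run is *admissible* if the following hold.

* **(A1)** $z>0$ and $g_j\ge\gamma\mu$ for all $j$ along the path, except at a final point that solves (1).
* **(A2)** $\mu\ge\beta\nu\mu_0$ along the path.
* **(A3)** No step ends with a larger $\mu$ than it began with.

The values of $\sigma$ and $\alpha$ may be chosen with full knowledge of the problem. We let $F(\epsilon)$ be the number of factorizations made before the path first reaches $\mu\le\epsilon$.

The algorithm of [12] produces admissible runs for all values of its parameters, with $\gamma=\gamma_{\min}$ and $\beta=\hat\beta$. This follows from conditions (3) and (4) of that paper.

We use one standard estimate, which also shows that (2) is nonsingular.

**Lemma 2.1** *Let $z>0$ satisfy $g_j\ge\gamma\mu$ for all $j$. If $w=Mp$ and $Yp+Xw=\zeta$, then every $|p_j/x_j|$ and $|w_j/y_j|$ is at most $\|\zeta\|_2/(\gamma\mu)$.*

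*Proof.* We have $\sum_j\zeta_j^2/g_j=\sum_jg_j[(p_j/x_j)^2+(w_j/y_j)^2]+2p^Tw$, and $p^Tw\ge0$. ∎

Our upper bound is attained by the following method. It uses fast and safe steps as in [12], but divides the permitted loss of centrality equally among the fast steps of an iteration. The positive integer $m_k$ may depend on $z^k$.

**Algorithm R.** Given $z^0>0$, for $k=0,1,\dots$:

1. Factor the matrix in (2). Set $z\leftarrow z^k$ and $\delta\leftarrow1/(4(k+1)(k+2)m_k)$.
2. (*Fast steps.*) Repeat at most $m_k$ times:
   * Solve (2) with $\sigma=0$, and set
   $$\chi=\max_j\left(\left|1+\frac{u_j}{x_j}+\frac{v_j}{y_j}\right|+\frac{|u_jv_j|}{g_j}\right),\qquad\alpha=\frac{\delta}{\delta+\chi}.$$
   * If the gap at $z+\alpha(u,v)$ exceeds $\mu/2$, leave the loop. Otherwise take the step, and stop if the new gap is zero.
3. (*Safe step.*) If no fast step was taken, take one step with $\sigma=\frac12$ and $\alpha=\min\big(\frac12,\ \mu/(8\max_j|u_jv_j|)\big)$.
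4. Set $z^{k+1}\leftarrow z$.

**Lemma 2.2** *The runs of Algorithm R are admissible with $\beta=\frac34$ and $\gamma=\frac12\min(\frac12,\min_jg^0_j/\mu_0)$.*

*Proof.* Let $\Gamma=\min(\frac12,\min_jg_j/\mu)$, and consider the point at length $\alpha'\le\alpha$ along a step, with $\alpha'<1$.

In a fast step, the new product divided by $(1-\alpha')g_j$ lies in $[1-\delta,1+\delta]$, because $\alpha'\chi/(1-\alpha')\le\delta$. Thus $\Gamma$ is multiplied by at least $1-2\delta$, and $\mu/\nu$ by at least $1-\delta$. The sum of $\delta$ over all fast steps is at most $\frac14$.

In a safe step, the new product is $(1-\alpha')g_j$ plus a term in $[\frac38\alpha'\mu,\frac58\alpha'\mu]$. Hence neither $\Gamma$ nor $\mu/\nu$ decreases, and $\mu$ is multiplied by at most $1-\frac38\alpha'$.

In both cases the products stay positive, so $z>0$ by continuity. ∎

## 3 Local Convergence

For the lower bounds we use

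$$M=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad q=\begin{bmatrix}0\\q_2\end{bmatrix},\qquad x^0=e,\qquad y^0=(1+q_2)e,\qquad q_2\in\{0,1\}.\tag{3}$$

The solutions are $x=(t,0)$, $y=q$, with $t\ge0$. The starting point is standard, and $\mathcal S^c\ne\emptyset$ exactly when $q_2=1$.

Within iteration $k$ write $s=x_2$ and $a=x_2^k$. Since $r_1=y_1$ and $r_2=0$, we have $y_2=s+q_2$, and (2) becomes

$$v_1=-y_1,\qquad u_1=\frac{\sigma\mu-(x_1-x_1^k)y_1}{y_1^k},\qquad u_2=v_2=\frac{\sigma\mu-g_2}{2a+q_2}.\tag{4}$$

Put $\Lambda=1/\gamma+\ln(4/\gamma)$. A superscript $+$ denotes the value after a step or part of a step.

**Lemma 3.1** *In an admissible run on (3), $s$ never increases and $g_1\le\mu\le g_2$. Throughout iteration $k$,*

$$g_2/y_1\le\tfrac12e^\Lambda\,g_2^k/y_1^k.\tag{5}$$

*Proof.* By (4),

$$x_1^+-x_1^k=(x_1-x_1^k)(1-\alpha y_1/y_1^k)+\alpha\sigma\mu/y_1^k,$$

so $x_1\ge x_1^k$ throughout the iteration. Hence $u_1\le\sigma\mu/y_1^k$, and $g_1^+\le(1-\alpha)g_1+\alpha\sigma\mu$.

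Suppose that $g_1\le g_2$ has held so far, as it does at $z^0$. Then $u_2\le0$ and $s\le a$, so

$$g_2^+\ge g_2+\alpha(2s+q_2)u_2\ge g_2+\alpha(2a+q_2)u_2=(1-\alpha)g_2+\alpha\sigma\mu\ge g_1^+.$$

This proves the first assertion by induction.

By (A1), $\mu\le x_1y_1/\gamma$, so $x_1^+\le x_1(1+\alpha y_1/(\gamma y_1^k))$. The numbers $\alpha y_1$ are the successive decrements of $y_1$, so their sum is at most $y_1^k$. Thus $x_1\le e^{1/\gamma}x_1^k$. Now (5) follows from $g_2\le2\mu\le2x_1y_1/\gamma$ and $x_1^k\le g_2^k/y_1^k$. ∎

**Theorem 3.2** *Consider an admissible run on (3) with $q_2=1$. Every point reached within the first $m$ steps of iteration $k$ satisfies*

$$\mu\ \ge\ \frac{\mu_k}4\left(1+\frac{6\Lambda}{m\mu_k}\right)^{-m}\ \ge\ \frac{\mu_k}4\,e^{-6\Lambda/\mu_k}.\tag{6}$$

*Consequently $F(\epsilon)\ge\log^*(1/\epsilon)-\log^*(6\Lambda)$.*

*Proof.* We have $s\le a\le1$ and $\mu_k\le g_2^k=a(1+a)\le2a$. Hence $\kappa=a/(1+2a)$ is at least $\mu_k/6$. By (4),

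$$s^+\ge s\left(1-\alpha\frac{1+s}{1+2a}\right)\ge ps,\qquad p=1-\alpha+\alpha\kappa.\tag{7}$$

In particular no solution is reached, so (A1) forces $\alpha<1$.

Since $\alpha\ge1-p$,

$$\frac{1-\alpha}p=1-\frac{\alpha\kappa}p\le\exp\big(-\kappa(1/p-1)\big).$$

The step therefore multiplies $s/y_1$ by at least $\exp(\kappa(1/p-1))$. On the other hand, (5) gives $s/y_1\le e^\Lambda a/y_1^k$. The values $p_1,\dots,p_m$ of the successive steps thus satisfy $\sum_i(1/p_i-1)\le\Lambda/\kappa$. By the arithmetic–geometric mean inequality,

$$\frac as\le\prod_{i=1}^m\frac1{p_i}\le\left(1+\frac\Lambda{\kappa m}\right)^m.$$

Together with $\mu\ge s/2$ and $\mu_k\le2a$, this proves (6).

Let $b=12\Lambda/\mu$, so that $b_k\ge b_0=6\Lambda>14$. By (6), $b\le4b_ke^{b_k/2}\le e^{b_k}$ throughout iteration $k$. Each iteration therefore raises $\log^*b$ by at most one. ∎

Without strict complementarity, unlimited reuse may gain only a constant factor per factorization.

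**Theorem 3.3** *In an admissible run on (3) with $q_2=0$, we have $\mu\ge\mu_k/(2(3+2\Lambda)^2)$ throughout iteration $k$.*

*Proof.* Now (4) gives $s^+\ge s(1-\alpha s/(2a))$. It follows that $a/s^+\le a/s+\alpha$ and $g_2^+\ge(1-\alpha s/a)g_2$. By the second inequality, a step multiplies $g_2/y_1$ by at least $\exp(\alpha(1-s/a))$.

By (5), the steps that begin with $s\le a/2$ have total length at most $2\Lambda$. Every other step ends with $a/s\le3$. Hence $a/s\le3+2\Lambda$. Finally, $\mu\ge s^2/2$ and $\mu_k\le a^2$. ∎

We next show that the count in Theorem 3.2 is attained. The set $\mathcal S$ need not be bounded.

**Theorem 3.4** *Suppose that $\mathcal S^c\neq\emptyset$. Algorithm R reaches $\mu\le\epsilon$ with $O(\log(1/\epsilon))$ back solves, and there is a constant $C$ such that*

$$\mu_{k+1}\le\big(C(k+1)^2m_k\mu_k\big)^{m_k}\mu_k\qquad\text{whenever }\ C(k+1)^2m_k\mu_k\le\tfrac12.\tag{8}$$

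*If $m_k=\lceil\mu_k^{-1/2}\rceil$, then $F(\epsilon)\le\log^*(1/\epsilon)+O(1)$. All constants depend only on $M$, $q$, and $z^0$.*

*Proof.* Fix $z^*\in\mathcal S^c$. Let $B=\{j:x_j^*>0\}$, and let $N$ be its complement. The point $\bar z=\nu z^0+(1-\nu)z^*$ has the same residual as the current point $z$. Monotonicity and (A2) give

$$\bar x^Ty+\bar y^Tx\le n\mu+\bar x^T\bar y=O(\mu).$$

Hence $y_B$ and $x_N$ are $O(\mu)$. By (A1), the components of $x_B$ and $y_N$ are bounded away from zero.

Let $\tilde z$ be the projection of $z$ onto the nonempty affine set $\{y=Mx+q,\ x_N=0,\ y_B=0\}$. Since $z$ violates these equations by $O(\mu)$, we have $z-\tilde z=O(\mu)$.

Let $D$ be the largest of the numbers $|x_j/x_j^k-1|$ for $j\in B$ and $|y_j/y_j^k-1|$ for $j\in N$. Put $H=1+D/\mu_k$, and suppose that $D\le\frac12$. The vector $(p,w)=z+(u,v)-\tilde z$ satisfies $w=Mp$. For $j\in B$,

$$y_j^kp_j+x_j^kw_j=\sigma\mu+y_j^k(x_j-\tilde x_j)+(x_j^k/x_j-1)g_j=\sigma\mu+O(H\mu_k\mu).$$

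The same estimate holds for $j\in N$. By Lemma 2.1 at $z^k$, all $p_j/x_j^k$ and $w_j/y_j^k$ are $O(\sigma\mu/\mu_k+H\mu)$.

For $j\in B$ we have $u_j=p_j+O(\mu)$, $y_j+v_j=w_j$, and $y_j^k/y_j=O(\mu_k/\mu)$. Therefore

$$u_j/x_j^k=O(\sigma\mu/\mu_k+H\mu),\qquad1+v_j/y_j=O(\sigma+H\mu_k).\tag{9}$$

The symmetric statements hold for $j\in N$.

At a safe step $z=z^k$ and $H=1$. Then (9) gives $u_jv_j=O(\mu)$, so the step length is bounded away from zero. Thus every step taken reduces $\mu$ by a fixed factor. At most one direction is rejected per iteration, which proves the bound on back solves.

By (9), a fast step multiplies $H$ by at most $1+O(\mu/\mu_k)$. Each fast step at least halves $\mu$, so $H$ stays below a constant $H_0$ as long as $D\le\frac12$. If $\mu_k\le1/(2H_0)$, both bounds persist by induction, however many steps are taken.

In that case (9) gives $\chi=O(\mu_k)$. Each trial fast step then multiplies $\mu$ by at most

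$$(1+\delta)(1-\alpha)\le2\chi/\delta=O\big((k+1)^2m_k\mu_k\big).$$

For a large enough $C\ge H_0$, the hypothesis of (8) ensures that all trial steps are accepted, and (8) follows.

Finally, let $m_k=\lceil\mu_k^{-1/2}\rceil$ and suppose that the algorithm does not stop. Since $\mu_k\to0$ geometrically, (8) applies for all large $k$. For large $k$, the numbers $b_k=\mu_k^{-1/4}$ satisfy $b_{k+1}\ge2^{b_k^2/4}\ge e^{b_k}$. Hence $\log^*(1/\mu_k)\ge k-O(1)$. ∎

For $m\le1/\mu_k$, (6) gives $\mu\ge\frac14(m\mu_k/(7\Lambda))^m\mu_k$. So where (8) applies, the two bounds agree on the gain per step up to a factor $O((k+1)^2)$. In particular, no admissible run on this example with $m=I+1$ steps per iteration has Q-order above $I+2$.

## 4 Technical Results

We now construct the linear programs. In this section and the next, $C$ denotes positive constants that depend only on $\gamma$ and $\beta$. We take $n$ large and $\epsilon$ small in terms of $\gamma$ and $\beta$, and set

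$$L=\ln(1/\epsilon)\le n^{1/12},\qquad d=\lceil\log_2(n/\epsilon)\rceil,\qquad n'=n-6d-1,\qquad c_l=2^{-l}.$$

Then $L\le d$ and $n'\ge n/2$, and $d^5/\sqrt n\to0$ as $n\to\infty$.

### A folded parabola

For $h\in\mathbb R$ and $a\in\mathbb R^d$ define

$$\tau_l=a_1+\dots+a_l-h,\qquad t_l=c_l+\tau_l\qquad(0\le l\le d),$$

$$b_l=2c_l+\tau_l+\tau_{l-1}\qquad(1\le l\le d),\qquad\phi(a)=2\sum_{l=1}^dc_la_l.$$

Then $a_l=t_l-(t_{l-1}-c_l)$ and $b_l=t_l+(t_{l-1}-c_l)$. Hence $t_l=(a_l+b_l)/2$, and

$$a_l,b_l\ge0\iff t_l\ge|t_{l-1}-c_l|.\tag{10}$$

For two vectors $a,a'$ with the same $h$, telescoping gives

$$\sum_{l\le i}(a_lb_l'+a_l'b_l)=2\sum_{l\le i}c_l(a_l+a_l')+2\tau_i\tau_i'-2h^2.\tag{11}$$

Call $(h,a)$ *feasible* if $0\le h\le1$, $a\ge0$, and $b\ge0$.

**Lemma 4.1** *For each $h\in[0,1]$ there is a feasible $(h,a^h)$ with $e^Ta^h\le1$ and $\phi(a^h)\le h^2$. Every feasible $(h,a)$ has $\phi(a)\ge h^2-2c_d^2$.*

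*Proof.* Define $a^h$ by equality in (10). Then $a_l^hb_l^h=0$ and $0\le t_l^h\le c_l$, so $-c_d\le\tau_d^h\le0$ and $e^Ta^h\le h$. Identity (11) with $a=a'=a^h$ gives $\phi(a^h)\le h^2$.

A feasible $(h,a)$ has $\tau_d\ge-c_d$. Thus (11) with $a'=a^h$ gives $\phi(a)+\phi(a^h)\ge2h^2-2c_d^2$. ∎

Let $c_d\le\eta\le\frac12$. A feasible point is *$\eta$-tight* if there are $\hat a,\hat b\ge0$ such that, for all $l$,

$$\hat a_la_l\le\eta^2,\qquad\hat b_lb_l\le\eta^2,\qquad0\le\hat a_l+\hat b_l+2\sum_{i>l}\hat b_i-2c_l\le\eta^2.\tag{12}$$

**Lemma 4.2** *An $\eta$-tight point has the following properties.*

*(i) $\phi(a)\le h^2+(2d+1)\eta^2$.*

*(ii) If $\eta\le c_i<2\eta$, then $t_i^2+\sum_{l\le i}a_lb_l\le37d^2\eta^2$.*

*(iii) If $1\le l<\kappa\le d$, $c_\kappa\ge2\eta$, and $t_{l-1}=c_l$, then $t_l\le2c_\kappa$.*

*Proof.* (i) Multiply the last expression in (12) by $a_l-a_l^h$ and sum over $l$. This gives

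$$\phi(a)-\phi(a^h)\le\hat a^T(a-a^h)+\hat b^T(b-b^h)+\eta^2e^Ta^h\le(2d+1)\eta^2.$$

(ii) Replace each $\tau_l$ by $\min(\tau_l,0)$. The resulting vector $a'$ satisfies $0\le a'\le a$. It is feasible, because $b_l$ changes only when $\tau_l>0$, and then $b_l'=2c_l+\min(\tau_{l-1},0)\ge0$.

We have $\phi(a)-\phi(a')\ge2c_i\max(\tau_i,0)$. Part (i) and Lemma 4.1 therefore give $\tau_i\le(d+2)\eta$. Since also $\tau_i\ge-2\eta$, we obtain $|\tau_i|\le3d\eta$ and $t_i\le5d\eta$. By (11),

$$\sum_{l\le i}a_lb_l\le\phi(a)-h^2+\tau_i^2\le12d^2\eta^2.$$

(iii) Here $a_l=b_l=t_l$, $\eta^2\le c_\kappa^2/4$, and $c_\kappa\le\frac14$. Suppose that $t_l>2c_\kappa$. Then $\hat a_l+\hat b_l\le c_\kappa/4$.

Put $w_i=\sum_{j>i}\hat b_j$. The last condition in (12) reads

$$2c_i\le\hat a_i+w_{i-1}+w_i\le2c_i+\eta^2.$$

For $i=l$ it gives $w_l\ge c_l-c_\kappa/8$. For $i=l+1$ it then gives $w_{l+1}\le c_\kappa/4$. Hence $\hat b_{l+1}=w_l-w_{l+1}\ge c_{l+1}$, and $\hat a_i\ge c_i$ for $l+2\le i\le\kappa$. It follows that

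$$t_\kappa=c_\kappa-t_l+b_{l+1}+\sum_{i=l+2}^\kappa a_i\le c_\kappa-t_l+\frac{2\eta^2}{c_\kappa}<0,$$

which contradicts (10). ∎

### The linear program

Write $h$ as the average of $n'$ nonnegative variables, and each $a_l$ as the average of five. Collect these *copies* in a vector $p$, with the copies of $h$ first. The linear program has zero objective and constraints

$$p\ge0,\qquad b\ge0,\qquad f=c_d^2-\phi(a)\ge0.$$

Write $(b,f)=Gp+\hat q$, where $\hat q=(2c_1,\dots,2c_d,c_d^2)$. Let $\bar p,\bar b,\lambda$ be the multipliers of $p,b,f$. The optimality conditions form an LCP of size $n$ with

$$x=(p,\bar b,\lambda),\qquad y=(\bar p,b,f),\qquad M=\begin{bmatrix}0&-G^T\\G&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\\hat q\end{bmatrix}.$$

A small $p>0$ with zero multipliers is a strictly complementary solution. Complementary slackness with this point forces zero multipliers in every solution. The constraints bound $p$, so $\mathcal S$ is bounded.

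At the starting point, each copy of $h$ is $\frac12$ and each copy of $a_l$ is $(3/2)^l$. The vector $b^0$ is given by its formula, and $f^0=6$. Each multiplier is the reciprocal of its partner, so $\mu_0=1$. Then

$$b_l^0\ge a_l^0\ge2c_l,\qquad\phi(a^0)\le6,\qquad e^T\bar b^0\le2,\qquad\Big|\bar b_l^0+2\sum_{i>l}\bar b_i^0-2c_l\lambda^0\Big|\le\frac5{a_l^0}.$$

These inequalities give $0\le q\le y^0$ and $|Mx^0|\le y^0$ componentwise.

The scaling $(x_j,y_j)\mapsto(x_j/x_j^0,\,x_j^0y_j)$ preserves skew-symmetry, products, and admissible runs. It takes the starting point to $(e,e)$, which is standard with respect to the scaled solution $(0,q)$. We may therefore work with the unscaled problem.

By symmetry and nonsingularity of (2), the copies of a variable remain equal in every run, as do their multipliers. Let $\bar h$ and $\bar a_l$ be the sums of the multipliers of the copies of $h$ and $a_l$. The rows for $b$ have zero residual, and the other rows of $r=\nu r^0$ give

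$$\phi(a)+f=c_d^2+R\nu,\qquad\bar h-2e^T\bar b=\nu\rho_0,\qquad\bar a_l+\bar b_l+2\sum_{i>l}\bar b_i-2c_l\lambda=\nu\rho_l.\tag{13}$$

Here $6\le R\le12$, $0\le\rho_0\le2n'$, and $0\le\rho_l\le7$ for $l\ge1$.

Fix an admissible run, and put $\nu_{\max}=(\gamma\beta/36)^2$ and $\nu_{\min}=\epsilon/\beta$.

**Lemma 4.3** *At points of the path with $\nu_{\min}\le\nu\le\nu_{\max}$, we have $h\le4\sqrt\nu$ and $\lambda\ge n\mu/(C\nu)$.*

*Proof.* By (13), $\phi(a)\le13\nu$. If $h>1$, then $(1,a/h)$ is feasible, and Lemma 4.1 gives $1\le15\nu$, which is false. So $h\le1$, and the same lemma gives $h^2\le15\nu$.

By (A1), $\bar h\ge n'\gamma\mu/(4\sqrt\nu)$. By (A2), $\nu\rho_0\le2n'\mu/\beta$, which is at most half of that bound. Thus $2e^T\bar b\ge n'\gamma\mu/(8\sqrt\nu)$.

Let $h'=36\sqrt\nu/\gamma\le1$ and $a'=a^{h'}$, with corresponding vector $b'$. Multiply the last equation of (13) by $a_l-a_l'$ and sum:

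$$\begin{aligned}2(h'-h)e^T\bar b&=\bar a^T(a-a')+\bar b^T(b-b')+\lambda(\phi(a')-\phi(a))+\nu\sum_{l\ge1}\rho_l(a_l'-a_l)\\&\le n\mu+\lambda h'^2+7\nu.\end{aligned}$$

The left side is at least $4n'\mu$, while $n\mu+7\nu\le3n'\mu$ for large $n$. Hence $\lambda\ge n'\mu/h'^2$. ∎

Define the constants

$$W_0=\frac{(4/\nu_{\max})^{1+1/\gamma}}{\gamma\beta},\qquad W_1=2+\frac{\ln(4/\nu_{\max})}\gamma,\qquad W=W_0W_1^2.$$

**Lemma 4.4** *Let $z,z'$ be points of the path with $\nu_{\min}\le\nu'\le\nu\le\nu_{\max}$. Suppose that $z'\le Wz$, and that $g_j\le W\mu$ at $z$ for all $j$. Then $(h,a)$ is $\eta$-tight on the whole segment from $z$ to $z'$, where $\eta^2=C_1\nu/n$ and $C_1\ge1$ depends only on $\gamma,\beta$. Moreover,*

$$|h^2-R\nu|\le\frac{Cd\nu}n,\qquad\frac{|h'-h|}h\le\frac{CdE}{\sqrt n},\qquad1-\frac{\nu'}\nu\le Cd\left(\frac E{\sqrt n}+\frac1n\right),\tag{14}$$

*where $E\le W$ is the largest of the numbers $|a_l'/a_l-1|$ and $|b_l'/b_l-1|$.*

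*Proof.* Use $\hat a=\bar a/\lambda$ and $\hat b=\bar b/\lambda$, evaluated at $z$, for every point of the segment. The products in (12) are at most $5W^2\mu/\lambda$. The last expression in (12) equals $\nu\rho_l/\lambda\le7\mu/(\beta\lambda)$. Also $f\le W\mu/\lambda$ at $z$. By Lemma 4.3, all these quantities are at most $\eta^2$ for a suitable $C_1$. For large $n$, we have $c_d\le\eta\le\frac12$.

The first bound in (14) now follows from (13) and Lemmas 4.1 and 4.2(i). In particular, $h\ge2\sqrt\nu$.

Let $\Delta$ denote the change from $z$ to $z'$, and choose $i$ as in Lemma 4.2(ii). Since $\Delta a_l\Delta b_l=(\Delta t_l)^2-(\Delta t_{l-1})^2$,

$$(\Delta h)^2=(\Delta t_i)^2-\sum_{l\le i}\Delta a_l\Delta b_l\le\Big(t_i^2+\sum_{l\le i}a_lb_l\Big)E^2\le37d^2\eta^2E^2.$$

This proves the second bound. For the third, (13) and Lemma 4.1 give $R\nu'\ge h'^2-3c_d^2$. Hence $R(\nu-\nu')\le2h|\Delta h|+Cd\nu/n$. ∎

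## 5 Global Convergence

Whenever $\nu$ falls by a suitable constant factor, one of the variables $t_i$ must oscillate about $\sqrt n$ times. An iteration that changes $a_i$ or $b_i$ by a small relative amount loses about the square of that amount in the corresponding product. Centering restores only a bounded amount over the same period, so about $n$ iterations are needed. We now make this argument precise.

**Theorem 5.1** *For all $\gamma,\beta\in(0,1)$ there are positive constants $C,n_0,\epsilon_0$ with the following property. Let $n\ge n_0$ and $\exp(-n^{1/12})\le\epsilon\le\epsilon_0$. Then there is an LCP of size $n$, arising from a linear program, for which $\mathcal S$ is bounded, $\mathcal S^c\ne\emptyset$, and $(e,e)$ is a standard starting point. Every admissible run from this point has*

$$F(\epsilon)\ge\frac{n\ln(1/\epsilon)}C.$$

*Proof.* Take the problem of Section 4 and a run that reaches $\mu\le\epsilon$. By (A2), it reaches $\nu=\nu_{\min}$ no later. Cut the run there and call the last point $z^F$, so that $F\le F(\epsilon)$. We may assume $F\le nL$, since otherwise there is nothing to prove.

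The proof has four stages.

**Stage 1: the net effect of an iteration.** Let $z$ be a point of iteration $k$, reached from $z^k$ by steps with lengths $\alpha_i$ and centering parameters $\sigma_i$. A superscript $(i)$ marks values at the start of step $i$. Put

$$A=\sum_i\alpha_i,\qquad S=\sum_i\alpha_i\sigma_i\mu^{(i)},\qquad P_j=\frac{x_j}{x_j^k}-1,\qquad Q_j=\frac{y_j}{y_j^k}-1.$$

Then $A\le\ln(\nu_k/\nu)$, and $S\le A\mu_k$ by (A3). All the steps use the same matrix, so summing (2) gives

$$g_j^k(P_j+Q_j)=S-\sum_i\alpha_ig_j^{(i)}.\tag{15}$$

Thus $P_j+Q_j\le A/\gamma$. Since $P_j,Q_j>-1$,

$$z\le(2+A/\gamma)z^k,\qquad g_j\le e^{A/\gamma}g_j^k.\tag{16}$$

In particular, $\gamma\beta\nu\le g_j\le\nu^{-1/\gamma}$ on the whole path. So on the part of the path with $\nu\ge\nu_{\max}/4$, any two products have ratio at most $W_0$.

Let $k_0$ be the first index with $\nu_{k_0}\le\nu_{\max}$. At points of iteration $k_0-1$ with $\nu\ge\nu_{\max}/4$, the numbers $1+P_j$ and $1+Q_j$ lie in $[1/(W_0W_1),W_1]$. Any two such points therefore satisfy $z'\le Wz$. By (14), this iteration cannot contain both $\nu=\nu_{\max}$ and $\nu=\nu_{\max}/4$ when $n$ is large. Hence $\nu_{k_0}>\nu_{\max}/4$.

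**Stage 2: the products remain comparable.** We prove by induction that

$$g_j^k\le W\mu_k\qquad\text{for all $j$ and all }k_0\le k\le F.\tag{17}$$

It holds at $k_0$ by Stage 1. Suppose that it holds for $k_0\le k<K$, where $K\le F$.

By (16) and (14), none of these iterations reaches $\nu=\nu_k/4$. So $z^{k+1}\le Wz^k$, and

$$\theta_k:=1-\nu_{k+1}/\nu_k\le Cd/\sqrt n.$$

From now on $A,S,P_j,Q_j$ refer to the whole of iteration $k$, so $A\le2\theta_k$. Put $V_{jk}=P_j^2+Q_j^2$.

Since $\ln(1+P)\le P-P^2/C$ for $-1<P\le W$, we have $\ln(g_j^{k+1}/g_j^k)\le A/\gamma-V_{jk}/C$. Hence, for $k_0\le k'\le k''\le K$,

$$\sum_{k'\le k<k''}V_{jk}\le C\left(\frac1\gamma\ln\frac{\nu_{k'}}{\nu_{k''}}+\ln\frac{g_j^{k'}}{g_j^{k''}}\right).\tag{18}$$

With $k'=k_0$, the right side is at most $CL\le Cd$.

Let $E_k$ be the value of $E$ in Lemma 4.4 for the pair $z^k,z^{k+1}$. Summing (18) over one index for each $a_l$ and each $b_l$ gives $\sum_kE_k^2\le Cd^2$. Here and in the rest of this stage, sums run over $k_0\le k<K$. Index $1$ belongs to a copy of $h$, so (14) and $F\le nd$ give

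$$\sum_k(\theta_k^2+P_1^2)\le\frac{Cd^4}n,\qquad\sum_kn\theta_k^3\le\frac{Cd^5}{\sqrt n}.\tag{19}$$

We next control the intermediate points. Let $z\ne z^k$ lie in iteration $k$, with $\theta=1-\nu/\nu_k$ and relative changes $P_j',Q_j'$. By (16) and (17), the right side of (15) at $z$ has magnitude at most $C\theta\mu_k$. The vector

$$(p,w)=\frac{z-z^k}\theta-\frac{z^{k+1}-z^k}{\theta_k}$$

therefore satisfies $w=Mp$ and $\|Y^kp+X^kw\|_2\le C\sqrt n\,\mu_k$. Lemma 2.1 gives $|P_j'|\le|P_j|+C\theta_k\sqrt n$, and likewise for $Q_j'$. Consequently,

$$g_j/g_j^k=1+(P_j'+Q_j')+P_j'Q_j'\ge1-C(\theta_k+V_{jk}+n\theta_k^2).$$

Substituting this bound into (15) yields, for every $j$,

$$\ln\frac{g_j^{k+1}}{g_j^k}\le P_j+Q_j\le\frac S{g_j^k}-A+C\theta_k(\theta_k+V_{jk}+n\theta_k^2).$$

For $j=1$, both $|P_1|$ and $|Q_1|\le|P_1|+C\theta_k$ are at most $\frac12$. Using $\ln(1+P)\ge P-P^2$ together with (15) and (16), we obtain

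$$\ln\frac{g_1^{k+1}}{g_1^k}\ge\frac S{g_1^k}-A-C(\theta_k^2+P_1^2).$$

Fix $j$ and put $\omega_k=\ln(g_j^k/g_1^k)$. Subtracting the last two estimates gives

$$\omega_{k+1}\le\omega_k+S\left(\frac1{g_j^k}-\frac1{g_1^k}\right)+\psi_k.$$

Here $\psi_k\ge0$, and $\sum_k\psi_k\le Cd^5/\sqrt n\le1$ by (18) and (19). The middle term is nonpositive when $\omega_k\ge0$, and is always at most $A/\gamma\le1$. Thus

$$\omega_K\le\max(\omega_{k_0},1)+1\le\ln W_0+1.$$

Since $g_1^K\le n\mu_K/n'\le2\mu_K$, we get $g_j^K\le6W_0\mu_K\le W\mu_K$. This proves (17), and so (18) holds up to $k''=F$.

**Stage 3: oscillation.** Define $k_0<k_1<\dots<k_T\le F$ for as long as possible, letting $k_{m+1}$ be the first index with $\nu_{k_{m+1}}\le\nu_{k_m}/100$. Every $\theta_k$ is small, so $\nu_{k_{m+1}}\ge\nu_{k_m}/200$. For small $\epsilon$ it follows that $L/C\le T\le L$.

Fix $m<T$, and join the points $z^k$, $k_m\le k\le k_{m+1}$, by line segments. By Lemma 4.4, all points of this polygon are $\eta$-tight with $\eta^2=C_1\nu_{k_m}/n$. Choose $\kappa$ with $2\eta\le c_\kappa<4\eta$.

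Call an arc of the polygon an *$i$-sweep* if $t_i\le2c_\kappa$ at one end and $t_i\ge c_i-2c_\kappa$ at the other. If $i\le\kappa-3$, an $i$-sweep contains a point with $t_i=c_{i+1}$. At that point $t_{i+1}\le2c_\kappa$, by Lemma 4.2(iii). At both ends of the sweep $t_{i+1}\ge c_{i+1}-2c_\kappa$, by (10). Hence an $i$-sweep splits into two $(i+1)$-sweeps, one falling and one rising.

We now find a first sweep. By (14), $h$ falls along the polygon by a factor of at least $8$. It therefore covers an interval $[c_l/4,c_l]$ with $c_l\ge\sqrt{\nu_{k_m}}$. Thus $2^{\kappa-l}\ge\sqrt n/C$, and $\kappa-l\ge6$ for large $n$.

At a point with $h=c_l$ we have $a_i\le b_i$ for all $i\le l$. Lemma 4.2(ii) then gives

$$t_l=a_1+\dots+a_l\le7d^2\eta\le c_l/4.$$

At a point with $h=c_l/4$ we have $t_l\ge3c_l/4$, and so $t_{l+1}\ge c_{l+2}$.

Between these two points there is a point $z'$ with $t_l=c_{l+1}$. At $z'$ we have $t_{l+1}\le2c_\kappa$, and hence $t_{l+2}\ge c_{l+2}-2c_\kappa$. Between $z'$ and the point with $h=c_l/4$ there is a point $z''$ with $t_{l+1}=c_{l+2}$, where $t_{l+2}\le2c_\kappa$. The arc between $z'$ and $z''$ is an $(l+2)$-sweep.

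Let $i=\kappa-3$. Repeated splitting produces $2^{i-l-3}\ge\sqrt n/C$ nonoverlapping rising $i$-sweeps. Along each of them, $t_i$ grows by a factor of at least $3$.

**Stage 4: counting.** For $k_m\le k<k_{m+1}$ and this value of $i$, put

$$U_k=\max\big(|a_i^{k+1}/a_i^k-1|,\ |b_i^{k+1}/b_i^k-1|\big).$$

The function $t_i=(a_i+b_i)/2$ is affine on each segment, so $\ln t_i$ rises by at most $U_k$ on segment $k$. Stage 3 gives the first of the following bounds, and (A1), (17), and (18) give the second:

$$\sum_{k_m\le k<k_{m+1}}U_k\ge\frac{\sqrt n}C,\qquad\sum_{k_m\le k<k_{m+1}}U_k^2\le C+C\ln\frac{\mu_{k_m}}{\mu_{k_{m+1}}}.$$

Now sum over $m<T$. The logarithms telescope, and $\mu_{k_0}\le1$ while $\mu_{k_T}\ge\epsilon$. Thus $\sum U_k\ge L\sqrt n/C$ and $\sum U_k^2\le CL$. By the Cauchy–Schwarz inequality,

$$F\ge\frac{(\sum U_k)^2}{\sum U_k^2}\ge\frac{nL}C.\qquad∎$$

## 6 Final Comments

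The direction (2) with a fresh matrix is the usual infeasible Newton direction of Kojima, Megiddo, and Mizuno [7] and Zhang [16]. Analyses of factor reuse include [12], Gonzaga and Bonnans [5], Stoer, Wechs, and Mizuno [10], and Gondzio and Sobral [4]. They establish convergence orders or upper bounds on complexity. We know of no earlier lower bound that allows unlimited reuse. Monteiro and Wright [8] showed that, without strict complementarity, methods based on single Newton steps do not converge superlinearly. Theorem 3.3 gives an example on which that obstruction survives unlimited reuse.

The closest published predecessor of Theorem 5.1 that we know is the $\Omega(n^{1/3})$ bound of Todd and Ye [11] for feasible long-step methods. Deza, Nematollahi, and Terlaky [3] constructed central paths with nearly $\sqrt n$ sharp turns. Gu and Roos [6] showed that a quantity in the analysis of a full-step infeasible method can be of order $\sqrt n$. The exponential bound of Allamigeon et al. [1] concerns gap reductions whose logarithm is itself exponential in the dimension. Theorem 5.1 gives a cost linear in $n$ per digit. No choice of parameters or amount of reuse can therefore give this class the $\sqrt n$ dependence of the homogeneous method of Ye, Todd, and Mizuno [15].

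Several ingredients are borrowed. The gradually widening neighborhood in Algorithm R, and the product estimate for $H$ in Theorem 3.4, are adapted from [12]. Approximating a quadratic by repeated folding is an idea of Ben-Tal and Nemirovski [2] and, for the parabola, Yarotsky [13]. The triangular matrix that defines $b$ is Murty's [9]. Steering a central path by repeated constraints comes from [3].

Our lower bounds depend on the right-hand side of (2), on a common step length for $x$ and $y$, and on admissibility. They do not cover methods that scale the residual separately, add higher-order terms, or finish by projecting with a different matrix, as in [14]. The proofs of Theorems 3.2 and 3.3 also use the unboundedness of $\mathcal S$, and we do not claim them for bounded $\mathcal S$. Theorem 5.1 holds under all the assumptions of [12].
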